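# The Modulus-Based Levenberg-Marquardt Method Can Need $e^{(1-\epsilon)r}$ Iterations on a Fixed Positive Definite Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modulus-based Levenberg-Marquardt method of Huang and Ma replaces $|x|$ by $(x^2+e^{-r})^{1/2}$ and uses a non-monotone line search. On a fixed P-matrix problem, with fixed accuracy and bounded starting points, it stops within $O(e^r)$ iterations. We show that this exponent is sharp. For every $\epsilon>0$ we construct one symmetric positive definite problem on which the method, in exact arithmetic, needs at least a constant times $e^{(1-\epsilon)r}$ iterations. Here $r$ runs through an arithmetic progression, and the starting point is chosen, depending on $r$, in a fixed bounded set. The line search tolerances are assumed to decay at least as fast as the powers of the backtracking factor, as the published ones do. Adding an Armijo term to the line search reduces the upper bound to $O(e^{r/2})$.

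**AMS subject classifications:** 90C33, 65K05, 65Y20

**Key words:** Linear complementarity problem, modulus-based method, Levenberg-Marquardt method, non-monotone line search, lower bound.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem $\mathrm{LCP}(q,M)$ asks for a vector $z$ with

$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0. \tag{1.1}$$

It has exactly one solution if $M$ is a P-matrix, that is, if all principal minors of $M$ are positive [5]. This includes the symmetric positive definite case.

The substitution $z=|x|+x$ turns (1.1) into an absolute value equation, on which the splitting methods of Bai [3] and many later methods are based; see the review [10]. El Foutayeni et al. [7] smoothed this equation to

$$F(x):=(M+I)x+(M-I)(x^2+e^{-r})^{1/2}+q=0, \tag{1.2}$$

with componentwise operations. Huang and Ma [9] fix a large $r$ and solve (1.2) by the Levenberg-Marquardt method. They select the step length by the test of Li and Fukushima [11],

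$$\|F(x_k+\alpha d_k)\|^2\le(1+\eta_k)\|F(x_k)\|^2-\sigma_1\alpha^2\|d_k\|^2-\sigma_2\alpha^2\|F(x_k)\|^2, \tag{1.3}$$

where $\sum\eta_k<\infty$. They prove global convergence without a rate, and they observe three or four iterations with $r=100$. It is natural to ask which bound in terms of $r$ can be added to their theorem.

Existing theory suggests the order $e^{r/2}$, which is the order of the Lipschitz constant of $F'$. For uniformly nonsingular Jacobians, the global phase of Nesterov's Gauss-Newton scheme [13] has length linear in this constant, and Yudin and Gasnikov [16] proved that order optimal for general nonlinear systems. The bounds of Grapiglia and Sachs [8] for non-monotone Armijo rules with summable tolerances are also linear in it. Ueda and Yamashita [15] gave upper bounds for a different Levenberg-Marquardt method for complementarity problems.

On the negative side, Mascarenhas [12] and Asl and Overton [2] exhibited failures of Gauss-Newton and quasi-Newton line search methods. Undamped semismooth Newton methods can cycle for P-matrices [4] and for symmetric positive definite matrices [1]. We know of no earlier lower bound for the method of [9].

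We show that its worst-case exponent is twice the suggested one. For P-matrices the method takes $O(e^r)$ iterations (Theorem 4.1). Suppose that $\eta_k=O(\rho^k)$, where $\rho$ is the backtracking factor. Then, for each odd $p\ge3$, a fixed symmetric positive definite problem of order $O(p)$ requires $\Omega(e^{pr/(p+1)})$ iterations, along an arithmetic progression of $r$ and from suitable bounded starting points (Theorem 4.2). The lower bound is the main result; the upper bound is routine.

The delay arises because the Levenberg-Marquardt metric changes across a kink of $|x|$. Two successive descent directions can therefore be opposite, although no stationary point is near. We couple several such two-cycles through the damping parameter so that the combined cycle is degenerate to order $p$. Since (1.3) has no term linear in $\alpha$, it accepts the very slow drift along this cycle. Slow passage near a degenerate periodic orbit is a classical mechanism [14], and we follow the orbit by a Lyapunov-Perron argument.

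Section 2 recalls the algorithm and some tools. Section 3 constructs the problems, Section 4 proves the two bounds, and Section 5 concludes.

## 2. Preliminaries

Norms are Euclidean, and $\mathbf 1=(1,1,1)^T$. Put

$$h=e^{-r/2},\qquad P_h(u)=\tfrac12\big(u+\sqrt{u^2+h^2}\big),\qquad \theta(t)=\tfrac12\big(1+t/\sqrt{1+t^2}\big).$$

Then $|P_h(u)-\max\{u,0\}|\le h/2$, and

$$F(x)=2MP_h(x)-2P_h(-x)+q,\qquad J(x):=F'(x)=2(M\Theta+I-\Theta),$$

where $\Theta=\operatorname{diag}(\theta(x_i/h))$. We write $F_k=F(x_k)$ and $J_k=J(x_k)$. The residual used in [9] is $\mathrm{Res}(z)=\|\min(z,Mz+q)\|$.

**Algorithm 2.1** ([9, Algorithm 3.1]). Choose $x_0$, positive numbers $r,\varepsilon,\mu,\sigma_1,\sigma_2$, numbers $\omega,\rho\in(0,1)$, and a positive summable sequence $\{\eta_k\}$. For $k=0,1,\dots$:

- **Step 1.** Stop if $\|J_k^TF_k\|\le\varepsilon$. Put $\lambda_k=\mu\|F_k\|$ if $\|F_k\|\le1$, and $\lambda_k=\mu\|F_k\|^{1/\|F_k\|}$ otherwise.
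- **Step 2.** Put $d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k$.
- **Step 3.** If $\|F(x_k+d_k)\|\le\omega\|F_k\|$, put $\alpha_k=1$. Otherwise let $\alpha_k$ be the largest of $1,\rho,\rho^2,\dots$ satisfying (1.3).
- **Step 4.** Put $x_{k+1}=x_k+\alpha_kd_k$.

The first test of Step 3 is printed in [9] with $\omega d_k$ on the right. We use the form required by the proof of [9, Lemma 4.3]. The experiments in [9] take $\rho=0.8$ and $\eta_k=0.5^k$.

**Remark 2.1.** Multiplying $q$, $h$ and $x$ by $\gamma>0$ multiplies $F$ by $\gamma$ and preserves $J$, and both tests in Step 3 are homogeneous. Suppose that a sequence obeys Steps 2–4 with $\lambda_k=\mu\gamma\|F_k\|\le\mu$. Then $\{\gamma x_k\}$ obeys the iteration of Algorithm 2.1 for the data $(M,\gamma q,\gamma h)$.

**Lemma 2.1** (Steinitz; see [6]). *An interior point of the convex hull of a set in $\mathbb R^d$ is interior to the convex hull of at most $2d$ points of that set.*

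**Lemma 2.2.** *Let $Q$ have no eigenvalue of modulus one, and let $L$ have none on the imaginary axis. On $0\le k<N$, the recurrences*

$$\psi_{k+1}=Q\psi_k+g_k,\qquad \chi_{k+1}=\chi_k+\alpha(L\chi_k+g_k)$$

*have solutions that are linear in $(g_k)$ and bounded by $C\max\|g_k\|$. The constant $C$ is independent of $N$ and of sufficiently small $\alpha>0$.*

*Proof.* Solve the stable components forward from zero at $k=0$, and the unstable components backward from zero at $k=N$. In suitable norms, the contraction factors are at most $1-c$ in the first recurrence and $1-c\alpha$ in the second. Sum the geometric series. $\square$

## 3. Proposed construction

### 3.1. A block of order three

For $\kappa,\Lambda>0$, put $\beta=\kappa+4/17$ and $K=2\beta+2$, and define

$$M=\begin{pmatrix}\kappa+\frac1{17}&\kappa&\Lambda\beta\\ \kappa&\kappa&\Lambda\kappa\\ \Lambda\beta&\Lambda\kappa&\Lambda^2(\kappa+1)\end{pmatrix},\qquad q=-2\begin{pmatrix}K+1\\K\\0\end{pmatrix}. \tag{3.1}$$

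This matrix is positive definite, because

$$x^TMx=\kappa(x_1+x_2+\Lambda x_3)^2+\tfrac1{17}(x_1+4\Lambda x_3)^2+\tfrac1{17}(\Lambda x_3)^2.$$

Introduce affine coordinates $(u,y,\zeta)$ by

$$x_1=u,\qquad \kappa x_2=K+\beta\zeta-\tfrac{y-1}2,\qquad x_3=\Lambda\big(\tfrac{y-1}2-K\big).$$

For $|y|,|\zeta|\le2$ we have $x_2\ge1/\kappa$ and $x_3\le-\Lambda$, so only $u$ can be near a kink. Write $F=2(R_1,R_2,\Lambda R_3)^T$. Up to smooth terms of order $h^2$, we have $\Theta=\operatorname{diag}(\theta,1,0)$ with $\theta=\theta(u/h)$, and

$$\frac{R_3}{\beta}=\zeta+P_h(u),\quad R_1-R_2=-1+\frac{P_h(u)}{17}-P_h(-u),\quad R_3-R_2=\frac{y-1}2+\frac{4P_h(u)}{17}. \tag{3.2}$$

The direction $d$ minimizes $\|F+Jd\|^2+\lambda\|d\|^2$. Omit the $O(h^2)$ terms for now, and set

$$\ell=\frac\lambda4,\qquad W=\frac{\ell\Lambda^2}{1+\ell},\qquad \hat R=R+\Big(1-\frac{16\theta}{17},\,0,\,\frac{4\theta}{17}\Big)^Td_1+\kappa(\theta d_1+d_2)\mathbf 1.$$

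Minimization over $d_3$ gives $d_3=-\Lambda\hat R_3/(1+\ell)$ and leaves the problem

$$\min_{d_1,d_2}\ \hat R_1^2+\hat R_2^2+W\hat R_3^2+\ell(d_1^2+d_2^2). \tag{3.3}$$

In the new coordinates, $d$ has components

$$\dot u=d_1,\qquad \dot y=2d_3/\Lambda,\qquad \dot\zeta=(\kappa d_2+d_3/\Lambda)/\beta.$$

Regard $\ell$ and $W$ as independent. Problem (3.3) is still strictly convex at $\ell=0$, so these components extend smoothly to $\ell=0$. There, multiples of $\mathbf 1$ are absorbed by $d_2$, and $\dot\zeta=-R_3/\beta-\theta d_1$. Hence, at $\ell=0$, the components are smooth functions of $\theta$, $W$ and the three quantities in (3.2), and these functions do not involve $\kappa$.

Now let $u=ht$ and $h\to0$, with $\ell=0$. Put

$$\xi=\frac{24\theta-17}{17-16\theta},\qquad G=1+\frac2W.$$

The normal equations say that $(\hat R_1,\hat R_2,W\hat R_3)^T=\frac V2\mathbf n$ for some $V$, where $\mathbf n=(-\xi-1,\xi-1,2)^T$. We also have $\mathbf n^T\hat R=\mathbf n^TR=y+\xi$ and $\hat R_1-\hat R_2=-1+d_1/(2\xi+3)$. Therefore

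$$V=\frac{y+\xi}{\xi^2+G},\qquad \dot u=U:=(2\xi+3)(1-\xi V),\qquad \dot y=-(G-1)V,\qquad \dot\zeta=-\zeta-\theta U. \tag{3.4}$$

Let $v=17/20$. The values $\theta=1$ and $\theta=0$ correspond to $\xi=7$ and $\xi=-1$. At $(y,\zeta,W)=(3/5,v/2,3)$ they give, respectively,

$$V=\pm\tfrac3{20},\qquad(\dot u,\dot y,\dot\zeta)=\pm D,\qquad D:=\big(-v,-\tfrac1{10},\tfrac v2\big). \tag{3.5}$$

Thus the directions on the two sides of the kink are opposite.

### 3.2. A fold of two-cycles

A step of length $\alpha=sh$ changes $t$ by $s\dot u$, and changes $(y,\zeta)$ by only $O(h)$. Let the subscripts $\pm$ denote evaluation of (3.4) at $t_\pm$. The map $t\mapsto t+sU$ has the two-cycle $\{t_+,t_-\}$ when

$$t_+-t_-=sU_-,\qquad U_++U_-=0. \tag{3.6}$$

The two values of $(\dot y,\dot\zeta)$ cancel when, in addition,

$$V_++V_-=0,\qquad 2\zeta=(\theta_+-\theta_-)U_-. \tag{3.7}$$

If the multiplier $(1+s\partial_tU_+)(1+s\partial_tU_-)$ differs from one, then (3.6) determines $t_\pm$ locally as functions of $(y,W)$. The sum of the two values of $(\dot y,\dot\zeta)$ is then $(f,\,-2\zeta+g)$, where

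$$f(y,W)=-(G-1)(V_++V_-),\qquad g(y,W)=(\theta_+-\theta_-)U_-.$$

**Lemma 3.1.** *For every large $s$, the system (3.6)–(3.7) has an analytic arc of solutions, parametrized by $a$ near some $a_*$, with the following properties.*

1. *At $a_*$, we have $t_\pm\to\pm\infty$ and $((t_+-t_-)/s,y,\zeta,W)\to(v,3/5,v/2,3)$ as $s\to\infty$.*
2. *On the arc, the multiplier exceeds one, $f_W>0$ and $g_y>0$. Moreover, $f_y\ne0$ for $a\ne a_*$.*
3. *$W'(a_*)=0$, $W''(a_*)\ne0$ and $\zeta'(a_*)\ne0$.*

*Proof.* At $(\xi_+,\xi_-,y,G)=(7,-1,3/5,5/3)$, the partial derivatives of (3.4), multiplied by $1520$, are as follows.

| | $\partial_\xi$ | $\partial_y$ | $\partial_G$ |
|---|---|---|---|
| $U_+$ | $-101$ | $-3570$ | $1071/2$ |
| $U_-$ | $3211$ | $570$ | $171/2$ |
| $V_+$ | $-33$ | $30$ | $-9/2$ |
| $V_-$ | $399$ | $570$ | $171/2$ |

Hence the equations $U_++U_-=V_++V_-=0$ determine $(y,G)$ as analytic functions of $(\xi_+,\xi_-)$ near $(7,-1)$. Adding five times the second linearized equation to the first gives, at that point,

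$$27\,dG=7\,d\xi_+-137\,d\xi_-. \tag{3.8}$$

Put $t_+=s\bar va$ and $t_-=-s\bar v(1-a)$, with $a$ in a compact subinterval of $(0,1)$. Then $\xi_\pm$ are analytic in $(\bar v,a,s^{-2})$ and equal $7$ and $-1$ at $s^{-2}=0$. The remaining equation $\bar v=U_-$ therefore has an analytic solution $\bar v=v+O(s^{-2})$, and (3.7) defines $\zeta$. By (3.8),

$$27s^2v^2\big(G-\tfrac53\big)\ \longrightarrow\ -\frac{238}{a^2}-\frac{274}{17(1-a)^2},$$

together with all derivatives in $a$. The limit has a nondegenerate interior maximum. So does $G$ for large $s$, at a nearby point $a_*$. This proves (1) and the assertions about $W$ in (3).

Let $\xi'_\pm$ be the derivative of $\xi$ with respect to $t$ at $t_\pm(a_*)$. Both numbers are positive and of order $s^{-3}$. Since $dt_\pm/da=sv(1+o(1))$ and $G'(a_*)=0$, equation (3.8) gives $\xi'_+/\xi'_-\to137/7$. As $-101\cdot137+3211\cdot7=8640$, the multiplier is

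$$1+s\xi'_-\Big(\frac{8640}{7\cdot1520}+o(1)\Big)>1.$$

Next let $y$ and $G$ vary freely, and differentiate (3.6). After multiplication by $\xi'_-$, the first equation tends to $7\,d\xi_+=137\,d\xi_-$. The limiting linear system is nonsingular, with solution

$$(d\xi_+,d\xi_-)=(137,7)\,\frac{3000\,dy-621\,dG}{8640}.$$

The table now gives $d(V_++V_-)=\frac{27}{200}dG$. Since $G$ decreases with $W$, we obtain $f_W>0$. Also $d\theta/d\xi=17/(8(2\xi+3)^2)$, so for $dG=0$ the limit of $dg$ is

$$dU_-+v\Big(\frac{d\xi_+}{136}-\frac{17\,d\xi_-}8\Big)=\frac{17}{12}\,dy.$$

Thus $g_y>0$. These strict inequalities persist on a short arc.

Finally, $t_+$ is a function of $(y,W)$ and $dt_+/da\ne0$, so $y'(a_*)\ne0$. Hence $2\zeta'(a_*)=g_yy'(a_*)\ne0$. The identity $f_yy'+f_WW'=0$ shows that $f_y\ne0$ for $a\neq a_*$ near $a_*$. $\square$

For $a\ne a_*$ and small $\tau$, let $Z_a(\tau)$ be the value of $\zeta^2$ at the point of the arc near $a$ where $W=W(a)e^\tau$.

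**Lemma 3.2.** *Let $p\ge3$. However short the arc, there are $m\le2(p+1)$ points $a_i\ne a_*$ on it and weights $w_i>0$ such that*

$$2\sum_{i=1}^mw_iZ_{a_i}(\tau)=\exp(2\tau+2\tau^p)+O(\tau^{p+1}). \tag{3.9}$$

*Moreover, the vectors $(Z_{a_i}(0),\dots,Z_{a_i}^{(p)}(0))$ span $\mathbb R^{p+1}$.*

*Proof.* Along the arc, $d/d\tau=(W/W')\,d/da$. By Lemma 3.1(3) and induction, $Z_a^{(k)}(0)$ has a pole of exact order $2k-1$ at $a_*$ for each $k\ge1$. These orders are odd and distinct. Hence any linear combination of $Z_a(0),\dots,Z_a^{(p)}(0)$ that involves a derivative takes both signs near $a_*$.

Since $Z_a(0)>0$, the separation theorem shows that the convex cone generated by these vectors has as its closure the half-space with nonnegative first coordinate. Its interior is therefore the open half-space, which contains the vector of derivatives of $\frac12\exp(2\tau+2\tau^p)$ at zero.

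Apply Lemma 2.1 to the union of the generating rays. The target vector is then interior to a cone with at most $2(p+1)$ generators. These generators span $\mathbb R^{p+1}$, and an interior point is a strictly positive combination of them. $\square$

### 3.3. The coupled problem

Fix an odd $p\ge3$. Put $W_i=W(a_i)$, and fix $B>0$ with $B^2w_i>W_i$ for all $i$. For small $\nu>0$, take two copies of the block (3.1) for each $i$, with

$$\beta_i=B\sqrt{w_i/W_i}>1,\qquad\Lambda_i=\sqrt{W_i}/\nu.$$

Let $(M,q)$ be the direct sum of these $2m$ blocks, indexed by $j$. We call the two copies twins, and denote by $\Pi$ the map that exchanges all twins. Define

$$E:=\frac{\nu^2}{4B^2}\|F\|^2=\sum_jw_j\Big(\frac{R_{j3}}{\beta_j}\Big)^2+\frac{\nu^2}{B^2}\sum_j(R_{j1}^2+R_{j2}^2). \tag{3.10}$$

For this problem we use the damping

$$\lambda=4\nu^2\sqrt E=(2\nu^3/B)\|F\|. \tag{3.11}$$

Remark 2.1 will convert it into the rule of Algorithm 2.1. With $\tau=\frac12\ln E$, block $j$ has $\ell=\nu^2e^\tau$ and $W=W_je^\tau/(1+\ell)$.

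Collect the variables $u_j/h$ in $t$ and the pairs $(y_j,\zeta_j)$ in $Y$. For fixed $\nu$, the step $x\mapsto x+sh\,d(x)$ is a map $\mathcal G_h(t,Y)$. Both $\mathcal G_h$ and $E$ are smooth in $(t,Y,h)$ up to $h=0$. The map commutes with $\Pi$, and $E$ is invariant under $\Pi$. At $h=0$, the function $E$ reduces to a function $E_0(Y)$. Put $S=\frac12\ln E_0$.

Set $h=0$, and treat $\tau$ temporarily as a free parameter. For small $\nu$, each block has a two-cycle $t_{j,\pm}(y_j,\zeta_j,\tau)$ near the chosen point of the arc, with multiplier greater than one. Let $H(Y,\tau)$ collect the sums of $(\dot y_j,\dot\zeta_j)$ over these cycles, and put

$$\bar H(Y)=H(Y,S(Y)).$$

Let $T(Y)$ assign $t_{j,+}$ to one twin and $t_{j,-}$ to the other, at $\tau=S(Y)$. Thus twins oscillate in opposite phases.

**Lemma 3.3.** *For all small $\nu>0$, the weights can be adjusted, smoothly in $\nu$ and by amounts tending to zero, so that there are a smooth curve $\Gamma(\tau)=\Pi\Gamma(\tau)$ and a constant $c_0\ne0$ with*

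$$\bar H(\Gamma(\tau))=c_0\tau^p\,\Gamma'(0)+O(\tau^{p+1}),\qquad S(\Gamma(\tau))=\tau+O(\tau^2). \tag{3.12}$$

*The matrix $L=\bar H'(\Gamma(0))$ has the simple eigenvalue $0$, with eigenvector $\Gamma'(0)$, and no other eigenvalue on the imaginary axis. As $\nu\to0$, the blocks of $\Gamma(0)$ tend to the chosen points of the arc.*

*Proof.* At $\nu=0$, the matrix $A=\partial_YH$ has the eigenvalues $f_y(a_i)$ and $-2$, so it is nonsingular. Hence $H(Y,\tau)=0$ defines a curve $Y(\tau)$ that is fixed by $\Pi$ and smooth in $\nu$ and the weights.

At $\nu=0$, the function $E_0(Y(\tau))$ is the left side of (3.9). By the spanning property and the implicit function theorem, the weights can be adjusted so that

$$S(Y(\tau))=\tau+\tau^p+O(\tau^{p+1})$$

continues to hold for small $\nu$. With $b=\partial_\tau H$ and all derivatives taken at $(Y(0),0)$, we have

$$L=A+b\nabla S^T,\qquad AY'(0)=-b,\qquad\nabla S^TY'(0)=1.$$

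Thus $LY'(0)=0$. The kernel is one-dimensional because $L-A$ has rank one.

At $\nu=0$, the matrix $L$ sends a variation $(\hat y_j,\hat\zeta_j)_j$ to

$$\big(f_y\hat y_j+W_jf_W\hat\tau,\ \ -2\hat\zeta_j+g_y\hat y_j+W_jg_W\hat\tau\big)_j,\qquad\hat\tau=\sum_jw_j\zeta_j\hat\zeta_j,$$

where the derivatives of $f$ and $g$ are those of block $j$. It equals $-2I$ on the subspace $\hat y=0$, $\hat\tau=0$. On the quotient, in the coordinates $(\hat y,\hat\tau)$, it is diagonal apart from its last row and column. Opposite entries of that row and column have product $W_jf_W\,w_j\zeta_jg_y>0$, so the quotient matrix is diagonally similar to a symmetric one.

Therefore the spectrum of $L$ is real and $0$ is a simple eigenvalue at $\nu=0$. Continuity gives the spectral assertion for small $\nu$.

The functional $\nabla S^TA^{-1}$ vanishes on the range of $L$ and takes the value $-1$ at $b$. We can therefore write $b=c_0Y'(0)-LY_1$ with $c_0\ne0$ and a unique $Y_1$ in the range of $L$. By uniqueness, $\Pi Y_1=Y_1$. Since $\bar H(Y(\tau))=\tau^pb+O(\tau^{p+1})$, the curve $\Gamma(\tau)=Y(\tau)+\tau^pY_1$ satisfies (3.12). $\square$

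## 4. Complexity analysis

We begin with the upper bound.

**Theorem 4.1.** *Fix a P-matrix $M$, a vector $q$, a bounded set $X$, and the parameters $\mu,\sigma_1,\sigma_2,\omega,\rho,\{\eta_k\}$. There is a constant $C$ such that, for all $r>0$, $0<\varepsilon<1$ and $x_0\in X$, Algorithm 2.1 stops within $C(e^r+\ln(1/\varepsilon))$ iterations. If $\alpha F_k^TJ_kd_k$ is added to the right side of (1.3), it stops within $C(e^{r/2}+\ln(1/\varepsilon))$ iterations.*

*Proof.* For diagonal $0\le\Theta\le I$, the determinant of $M\Theta+I-\Theta$ is a convex combination of $1$ and the principal minors of $M$. Hence $J$ and $J^{-1}$ are bounded independently of $x$ and $h$. Since $\lambda_k\le2\mu$, we get

$$\|d_k\|\le C\|F_k\|,\qquad F_k^TJ_kd_k\le-c\|F_k\|^2.$$

By [9, (3.7)], $J$ has Lipschitz constant $\|M-I\|/h$. Consequently,

$$\|F(x_k+\alpha d_k)\|^2\le\|F_k\|^2+2\alpha F_k^TJ_kd_k+C\alpha^2\|F_k\|^2(1+\|F_k\|/h).$$

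Both versions of (1.3) therefore give $\alpha_k\ge c\min\{1,h/\|F_k\|\}$.

Put $\phi_k=\|F_k\|^2/\prod_{i<k}(1+\eta_i)$. For the original and the modified test we obtain, respectively,

$$\phi_{k+1}\le\phi_k-c\min\{\phi_k,h^2\},\qquad\phi_{k+1}\le\phi_k-c\min\{\phi_k,h\sqrt{\phi_k}\}.$$

These inequalities also hold when the first test of Step 3 succeeds. Thus $\phi_k\le h^2$ after $O(h^{-2})$ iterations in the first case and $O(h^{-1})$ in the second. From then on, $\phi_k$ decreases geometrically. $\square$

The lower bound needs three lemmas. The first produces a slow orbit, the second shows that the line search selects it, and the third handles the first few iterations, where $\eta_k$ is large.

**Lemma 4.1.** *Fix the problem of Lemma 3.3. There is $c>0$ such that, for all small $h$, the map $\mathcal G_h$ has an orbit of at least $ch^{-2p/(p+1)}$ steps, each of which decreases $E$ by at least $ch^{1+p/(p+1)}$. Its points are alternately within $o(1)$ of $(T(\Gamma(0)),\Gamma(0))$ and of the image of that point under $\Pi$.*

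*Proof.* Use local coordinates $(\tau,\chi,\psi)$ given by

$$Y=\Gamma(\tau)+\chi,\quad\chi\in\operatorname{range}L,\qquad t=T(Y)+\psi.$$

Two steps change $Y$ by $sh(\bar H(Y)+O(\|\psi\|+h))$. By (3.12), the map $\mathcal G_h^2$ therefore has the form

$$\tau^+=\tau+sh(c_0\tau^p+\mathcal R_1),\qquad\chi^+=\chi+sh(L\chi+\mathcal R_2),\qquad\psi^+=Q\psi+\mathcal R_3. \tag{4.1}$$

Here $Q$ is the diagonal matrix of the multipliers, and the continuous remainders satisfy

$$\mathcal R_1,\mathcal R_2=O\big(|\tau|^{p+1}+(|\tau|+\|\chi\|)\|\chi\|+\|\psi\|+h\big),$$

$$\mathcal R_3=O\big((|\tau|+\|\chi\|+\|\psi\|)\|\psi\|+h\big).$$

Put $\tau_0=-\operatorname{sgn}(c_0)h^{1/(p+1)}$. Consider the compact convex set of sequences with

$$|\tau_k-\tau_0|\le|\tau_0|/2,\qquad\|\psi_k\|\le C_1h,\qquad\|\chi_k\|\le C_2h\qquad(0\le k\le N). \tag{4.2}$$

Evaluate $c_0\tau^p+\mathcal R_1$, $\mathcal R_2$ and $\mathcal R_3$ on such a sequence. Define a new sequence by summing the first equation of (4.1) from $\tau_0$ and solving the other two by Lemma 2.2.

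On the set (4.2), we have $\|\mathcal R_3\|\le Ch+o(h)$ and $|\mathcal R_1|,\|\mathcal R_2\|\le C(1+C_1)h+o(h)$, with $C$ independent of $C_1$ and $C_2$. Choosing first $C_1$ and then $C_2$ large preserves the last two bounds in (4.2). The increments of $\tau$ are at most $C_3h|\tau_0|^p$. Hence the first bound is preserved for

$$N=\big\lfloor|\tau_0|^{1-p}/(2C_3h)\big\rfloor=\big\lfloor h^{-2p/(p+1)}/(2C_3)\big\rfloor.$$

Brouwer's theorem gives a fixed point, which is an orbit of $2N$ steps.

It remains to estimate each single step. The function $\mathcal E=(E\circ\mathcal G_h-E)/h$ is smooth up to $h=0$ and invariant under $\Pi$. Let $Y=\Gamma(\tau)$. The map $\mathcal G_0$ sends $(T(Y),Y)$ to its image under $\Pi$, so $\mathcal E$ takes the same value at these two points.

Moreover, $E=E_0(Y)+hE_1(t,Y,h)$ with $E_1$ smooth, and $\mathcal G_h^2$ moves $(T(Y),Y)$ by $O(h)$. At $h=0$, the sum of the two equal values is therefore $s\nabla E_0(Y)^T\bar H(Y)$. By (3.12), each equals $sc_0\tau^p+O(\tau^{p+1})$.

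Every point of our orbit is within $O(h)$ of one of these two points, with $\tau=\tau_k$. So every step changes $E$ by $h(sc_0\tau_k^p+O(h))$. Since $p$ is odd, (4.2) gives $c_0\tau_k^p\le-ch^{p/(p+1)}$. $\square$

We now fix the order of the choices. First comes a number $\delta\in(0,1)$. Then we take $s\ge1/\delta$ so large, and the arc so short, that on the arc

$$\pm t_\pm>1/\delta,\qquad\big\|\big((t_+-t_-)/s,y,\zeta,W\big)-(v,3/5,v/2,3)\big\|<\delta. \tag{4.3}$$

After that come $p$ and the weights, then a sufficiently small $\nu$, and finally a sufficiently small $h$.

**Lemma 4.2.** *There is $\delta$, depending only on $\rho,\sigma_1,\sigma_2$, for which the following holds. Let $sh$ be a power of $\rho$, put $\bar\alpha_l=sh\rho^{-l}$, and let $l_0$ be the last index with $\bar\alpha_l\le\delta$. The orbit of Lemma 4.1 can be preceded by steps $x\mapsto x+\bar\alpha_ld(x)$, for $l=l_0,\dots,1$, so that:*

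1. *every step of the extended orbit is the one selected by Step 3, provided that its length $\bar\alpha$ and the current tolerance $\eta$ satisfy $\eta\le\delta\bar\alpha$;*
2. *the extended orbit is bounded independently of $h$, and $1/2\le E\le2$ on it.*

*Proof.* In this proof, the constants in $O(\cdot)$ depend only on $\rho,\sigma_1,\sigma_2$. Let $\mathcal D$ be the set on which, for all $j$,

$$|u_j|,\ |y_j-\tfrac35|,\ |\zeta_j-\tfrac v2|\le\frac{2\delta}{1-\rho},\qquad|u_j|\ge\frac{(1-\rho)h}{3\delta}.$$

By (3.9) and (4.3), $\sum_jw_j(v/2)^2=1+O(\delta)$. Recall that at $\ell=0$ the direction is a function of $\theta$, $W$ and the quantities (3.2) that does not involve $\kappa$. Hence, once $\nu$ and then $h$ are small, (3.2), (3.5) and (3.10) give on $\mathcal D$

$$E=1+O(\delta),\qquad\big\|(\dot u_j,\dot y_j,\dot\zeta_j)-\operatorname{sgn}(u_j)D\big\|\le C_*\delta,\qquad C_*=O(1). \tag{4.4}$$

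Since $\nu^2\Lambda_j^2/B^2=w_j/\beta_j^2\le w_j$, we also have $\nu^2\|d\|^2/B^2=O(1)$. In the normalization (3.10), the last two terms of (1.3) are therefore $O(\alpha^2)$.

*The backward extension.* Let $x^0$ be the first point of the slow orbit. Given $x^{l-1}$, we seek a fixed point $x^l$ of the map $x\mapsto x^{l-1}-\bar\alpha_ld(x)$. In the coordinates $(u,y,\zeta)$, take the product over $j$ of the balls with radius $C_*\delta\bar\alpha_l$ and centres

$$x_j^{l-1}+\bar\alpha_l\operatorname{sgn}(u_j^{l-1})D.$$

For any point $x^l$ of this product, the numbers $a_j^l=(-1)^l\operatorname{sgn}(u_j^0)\,u_j^l/(v\bar\alpha_l)$ satisfy, inductively,

$$a_j^l=1-\rho a_j^{l-1}+O(\delta).$$

By (4.3), the initial values $a_j^0$ are positive, and their sum over each pair of twins is $1+O(\delta)$. The recurrence is a contraction, so its accumulated error is $O(\delta)$. Hence

$$1-\rho-O(\delta)\le a_j^l\le1+O(\delta)\qquad(l\ge1).$$

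For small $\delta$, the signs of $u_j$ therefore alternate and the lower bound defining $\mathcal D$ holds. The total displacement in each coordinate is at most $\sum\bar\alpha_l\le\delta/(1-\rho)$. Thus the product of balls lies in $\mathcal D$. By (4.4) it is mapped into itself, and Brouwer's theorem provides $x^l$. The slow orbit also lies in $\mathcal D$, so (2) follows.

Put $\pi_0=1$ and $\pi_l=2-\rho\pi_{l-1}$. Then

$$1+(1-\rho)^2\le\pi_l\le2-\rho\qquad(l\ge1).$$

At $x^l$, for twins $j$ and $j'$, we have

$$|u_j|\le(v+O(\delta))\bar\alpha_l,\qquad|u_j|+|u_{j'}|=(\pi_lv+O(\delta))\bar\alpha_l. \tag{4.5}$$

By (4.3), the relations (4.5) with $l=0$ hold at every point of the slow orbit.

*The line search.* Take any point of the extended orbit, with its index $l$, and let $\bar\alpha_l\le\alpha\le1$. The trial point has $|y_j|,|\zeta_j|\le2$, and $h\le\delta\alpha$. By (3.2), (4.4) and (4.5), for either sign of $u_j$, the trial step changes $R_{j3}/\beta_j$ by

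$$\Delta_j=\alpha v/2-|u_j|+O(\delta\alpha).$$

For small $\nu$, the second sum in (3.10) contributes a change of $O(\delta\alpha)$. Summing over twins gives

$$E(x+\alpha d)-E(x)=2(\alpha-\pi_l\bar\alpha_l)+\sum_jw_j\Delta_j^2+O(\delta\alpha), \tag{4.6}$$

where $0\le\sum_jw_j\Delta_j^2=O(\alpha^2)$.

If $\alpha\ge\bar\alpha_l/\rho$, then $\alpha-\pi_l\bar\alpha_l\ge(1-\rho)^2\alpha$. For small $\delta$, the change (4.6) is then at least $(1-\rho)^2\alpha$, which exceeds $\eta E$. So the first test of Step 3 fails, and (1.3) rejects every power of $\rho$ in $(\bar\alpha_l,1]$.

If $\alpha=\bar\alpha_l$ and $l\ge1$, then (4.6) is at most $-2(1-\rho)^2\alpha+O(\delta\alpha)$. The test requires a decrease of at most $O(\alpha^2)=O(\delta\alpha)$, so it accepts. On the slow orbit it requires at most $O(s^2h^2)$, which Lemma 4.1 supplies for small $h$. This proves (1). $\square$

**Lemma 4.3.** *Let $M$, $q$ and a bounded set $X$ be given, and put $m_0=\mu+9$. For all large $q_0$, the problem*

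$$\tilde M=\operatorname{diag}(M,m_0),\qquad\tilde q=(q,-q_0)$$

*has the following property. Let $0<h\le1$ and $x\in X$, and let $u_h$ be the zero of the last component of $F$. There is a point $\tilde x$, bounded independently of $h$ and $x$, from which Algorithm 2.1 moves to $x'=(x,u_h)$ by the first test of Step 3. The last coordinate of $\tilde x$ is negative, and $\|F(\tilde x)\|\ge1$.*

*Proof.* With $F$, $J$ and $\lambda$ evaluated at $\tilde x$, the equation $\tilde x+d(\tilde x)=x'$ is equivalent to

$$\tilde x=x'+\lambda^{-1}J^T(Jx'+F-J\tilde x). \tag{4.7}$$

Here $F-J\tilde x=\tilde q+(\tilde M-I)h^2(\tilde x^2+h^2)^{-1/2}=\tilde q+O(1)$ and $u_h=q_0/(2m_0)+O(1)$, uniformly in $q_0$ and $h$.

Restrict the last coordinate of $\tilde x$ to $[-4q_0/\mu,-q_0/(4\mu)]$. For large $q_0$, we have $\|F\|\ge q_0/2$ and $\mu\le\lambda\le2\mu$, and the last diagonal entry of $J$ lies in $[2,3]$. The last coordinate on the right of (4.7) is then at least $-3q_0/\mu-O(1)$ and at most

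$$\frac{q_0}{2m_0}\Big(1+\frac9\mu\Big)-\frac{q_0}\mu+O(1)=-\frac{q_0}{2\mu}+O(1).$$

The other coordinates on the right lie in a ball independent of $q_0$. Brouwer's theorem therefore solves (4.7). Since $\|F(x')\|$ is bounded independently of $q_0$, the first test of Step 3 succeeds for large $q_0$. $\square$

**Theorem 4.2.** *Fix $\mu,\sigma_1,\sigma_2,\omega,\rho$ and $\{\eta_k\}$, with $\eta_k=O(\rho^k)$. There is an integer $n_0$, depending only on these parameters, with the following property.*

*For every odd $p\ge3$ and every real $r_0$, there are a symmetric positive definite matrix $M$ of order at most $12(p+1)+n_0$, a vector $q$, a bounded set $X$ and a constant $c>0$, all independent of $r$. For $r=r_0+2i\ln(1/\rho)$, with $i$ any sufficiently large integer, some $x_0\in X$ produces iterates of Algorithm 2.1 with*

$$\|J_k^TF_k\|\ge c\quad\text{and}\quad\mathrm{Res}(|x_k|+x_k)\ge c\qquad\text{for }0\le k\le c\,e^{pr/(p+1)},$$

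*whenever $\varepsilon<c$.*

*Proof.* Take $\delta$ from Lemma 4.2, and let $\rho^{i_0}$ be the largest power of $\rho$ not exceeding $\delta$. Choose $n_0$ so that

$$\eta_k\le\delta\rho^{\,i_0+k-n_0}\qquad\text{for all }k\ge n_0.$$

Construct the problem of Section 3, whose order is $6m\le12(p+1)$. Put $\gamma=2\nu^3/(B\mu)$. Choose the small number $\nu$ so that $4\sqrt2\,\nu^2\le\mu$ and $e^{r_0/2}\gamma/s$ is an integer power of $\rho$. For the stated values of $r$, use the smoothing parameter $h=e^{-r/2}/\gamma$ in this unscaled problem. Then $sh$ is a power of $\rho$.

Number the extended orbit of Lemma 4.2 from $k=n_0$. Its $k$-th step has length $\max\{\rho^{i_0+k-n_0},sh\}$, so the condition on the tolerances holds. By (3.11), $\lambda_k=\mu\gamma\|F_k\|\le\mu$. Remark 2.1 turns this orbit into a run of Algorithm 2.1 for $(M,\gamma q)$ with parameter $r$, beginning at iteration $n_0$. By Lemma 4.1, it has at least a constant times $e^{pr/(p+1)}$ steps.

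Apply Lemma 4.3 successively $n_0$ times to supply the iterations $n_0-1,\dots,0$. Once an added coordinate reaches its zero, its residual and direction vanish, so it does not affect later iterations. The matrix remains symmetric positive definite, the data are independent of $r$, and $x_0$ is bounded.

Along the whole run, $\|F_k\|$ is bounded away from zero. So is $\|J_k^TF_k\|$, because $J^{-1}$ is bounded.

For $k<n_0$, one added component of $Mz+q$ equals $-q_0$ at $z=|x_k|+x_k$. For $k\ge n_0$, each block before scaling has $z_2\ge2/\kappa$ and, by the definition of $\mathcal D$ with $\delta$ small,

$$(Mz+q)_2\ge2\beta\zeta+1-y\ge1.$$

Hence $\mathrm{Res}$ is bounded away from zero as well. $\square$

**Corollary 4.1.** *Let $\eta_k=O(\rho^k)$, and let $N(r)$ be the largest iteration count of Algorithm 2.1 over $x_0\in X$. Then*

$$\sup_{M,\,q,\,X,\,\varepsilon}\ \limsup_{r\to\infty}\frac{\ln(1+N(r))}r=1.$$

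*Here $X$ is bounded, $0<\varepsilon<1$, and $M$ ranges over either the P-matrices or the symmetric positive definite matrices of all orders. With the Armijo term of Theorem 4.1, the supremum is at most $1/2$.*

*Proof.* Combine Theorems 4.1 and 4.2, and let $p\to\infty$. $\square$

**Remark 4.1.** Algorithm 3.1 of [9] allows any $r>0$. To cover all large $r$, including the integers, let $\nu$ range over $[\rho\nu_0,\nu_0]$ for a small $\nu_0$. The constructions depend continuously on $\nu$, so their constants are uniform on this interval. For every large $r$, some $\nu$ in it makes $sh$ a power of $\rho$. The lower bound thus holds for every large $r$ on some member of one compact family of symmetric positive definite problems.

## 5. Conclusions

For P-matrix problems, the convergence theorem of Huang and Ma can be strengthened to the bound $O(e^r+\ln(1/\varepsilon))$. When $\eta_k=O(\rho^k)$, the term $e^r$ cannot be replaced by $e^{(1-\epsilon)r}$ for any $\epsilon>0$. This remains true for symmetric positive definite matrices and for constants that depend arbitrarily on the problem. The loss beyond $e^{r/2}$ is due to the missing first-order term in the line search, since adding that term removes it.

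The lower bound is an asymptotic worst-case statement in exact arithmetic. Its orbits are unstable and its constants are not explicit, so it does not describe typical starting points or the particular value $r=100$. We have not decided whether one fixed problem attains the order $e^r$ itself, or what the best exponent is in a given dimension.

## References

[1] N. F. Armijo, Y. Bello-Cruz and G. Haeser, *On the convergence of iterative schemes for solving a piecewise linear system of equations*, arXiv:2206.06945.

[2] A. Asl and M. L. Overton, *Analysis of limited-memory BFGS on a class of nonsmooth convex functions*, arXiv:1810.00292.

[3] Z. Z. Bai, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numer. Linear Algebra Appl., 17 (2010), pp. 917–933.

[4] I. Ben Gharbia and J. Ch. Gilbert, *Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix*, Math. Program., 134 (2012), pp. 349–364.

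[5] R. W. Cottle, J. S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

[6] L. Danzer, B. Grünbaum and V. Klee, *Helly's theorem and its relatives*, Proc. Sympos. Pure Math., 7 (1963), pp. 101–180.

[7] Y. El Foutayeni, H. El Bouanani and M. Khaladi, *An (m+1)-step iterative method of convergence order (m+2) for linear complementarity problems*, J. Appl. Math. Comput., 54 (2017), pp. 229–242.

[8] G. N. Grapiglia and E. W. Sachs, *A generalized worst-case complexity analysis for non-monotone line searches*, arXiv:1911.06072.

[9] B. Huang and C. Ma, *The modulus-based Levenberg-Marquardt method for solving linear complementarity problem*, Numer. Math. Theor. Meth. Appl., 12 (2019), pp. 154–168.

[10] B. Kumar, A. K. S. Sengar and Deepmala, *Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review*, arXiv:2611.23948.

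[11] D. Li and M. Fukushima, *A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations*, SIAM J. Numer. Anal., 37 (1999), pp. 152–172.

[12] W. F. Mascarenhas, *The divergence of the BFGS and Gauss Newton methods*, arXiv:1309.7922.

[13] Yu. Nesterov, *Modified Gauss-Newton scheme with worst case guarantees for global performance*, Optim. Methods Softw., 22 (2007), pp. 469–483.

[14] Y. Pomeau and P. Manneville, *Intermittent transition to turbulence in dissipative dynamical systems*, Comm. Math. Phys., 74 (1980), pp. 189–197.

[15] K. Ueda and N. Yamashita, *Global complexity bound analysis of the Levenberg-Marquardt method for nonsmooth equations and its application to the nonlinear complementarity problem*, J. Optim. Theory Appl., 152 (2012), pp. 450–467.

[16] N. Yudin and A. Gasnikov, *Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355.
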